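# Best-Case Capacity Bounds and Certain Exact Regions for Single-Antenna Fading Broadcast Channels with Memory and No CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity bounds for broadcast channels (BCs) with stationary ergodic fading are usually written in terms of the fading law at one instant, although the capacity region also depends on the fading memory. We ask how small an outer bound can be if it uses only the marginal law of each gain. The answer is the *best-case region*, the closure of the union of the capacity regions over all stationary ergodic fading with those marginals. The receivers know the gains and the transmitter knows only their statistics. First, we find this region exactly for the layered erasure BC with any number of receivers and any message demands. Second, we find it exactly for the same channel when the gains must be ordered at every instant and the message sets are degraded. Third, for the single-antenna Gaussian BC we determine both regions to within five bits per message, and exactly for on-off fading with a common on-gain. For ordered fading of this on-off type, the three-receiver inner bound of Bahrami and Hodtani cannot be enlarged, and their outer bound can be lowered to an explicit polytope and no further. Within this class, memory alone can multiply all rates by a factor approaching the number of receivers.

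## I. Introduction

The broadcast channel goes back to Cover [1]. Its capacity region is known for degraded receivers [2], [3] and for three less noisy receivers [4]. For single-antenna Gaussian fading it is known when all terminals observe the fading [5].

Without channel state information at the transmitter (CSIT), most work assumes memoryless fading. Time sharing is then optimal for erasure channels with private messages [6], while Gaussian inputs can be suboptimal for Gaussian channels [7]. Tse and Yates [8] introduced the layered erasure BC, found its two-receiver capacity region, and obtained a constant-gap result for the Gaussian channel.

Stationary ergodic fading was treated by Farsani [9] for two receivers with partial CSIT. Bahrami and Hodtani [10] followed his approach for three receivers with degraded message sets and $|H_3|\le |H_2|\le |H_1|$. Their inner and outer bounds [10, Theorems 5 and 6] depend only on the fading law at one instant. The bounds meet under perfect CSIT. We study how far such bounds can be improved when there is no CSIT.

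For channels with memory, a multi-letter capacity formula for degraded finite-state BCs is given in [11], and conditions for degradedness are given in [12]. Jafar [13] discovered that unequal temporal correlations permit interference alignment without CSIT. Wang, Gou and Jafar [14] used this to obtain $MK/(M+K-1)$ degrees of freedom with $M$ transmit antennas and $K$ receivers. Gains from unequal coherence times in noncoherent channels appear in [15]. To our knowledge, these works leave open the optimization of a single-antenna capacity region over the fading memory.

Our codes build on the alignment idea of [13], [14]: a message is spread over slots in which only its intended receivers see the channel change. The layered model, the use of the I-MMSE relation in the converse, and binary-expansion signaling come from [8].

**This work:**

- First, we find the best-case region of the layered erasure BC for arbitrary marginals, number of receivers and message demands.
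- Second, we find it under the ordering constraint and degraded message sets of [10], for any number of receivers. The two answers have the same form. The constraints are cumulative over signal levels in the first, and hold level by level in the second.
- Third, we show that the same formulas are outer bounds for the Gaussian BC and are within five bits per message of its best-case regions.
- Fourth, we obtain the exact Gaussian regions for on-off fading with a common on-gain. For this class, with no CSIT, this determines how far both bounds of [10] can be improved.

**Notation:** Logarithms are to base 2, $\psi(x)=\log(1+x)$, and $h_2$ is the binary entropy. We write $\int_x$ for integration over $(x,\infty)$, and $\int$ for $\int_0$. For a set $D$ of messages, $R_D=\sum_{i\in D}R_i$ and $r_D=\sum_{i\in D}r_i$, while $M_D$ is the corresponding tuple of messages. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and a scalar in place of a vector denotes a constant vector. The *tail function* of $V\ge0$ is $\gamma\mapsto\Pr\{V\ge\gamma\}$ for $\gamma>0$.

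**Paper Organization:** Section II contains the model and three lemmas. Sections III and IV treat unrestricted and ordered gains. Section V treats the Gaussian channel, and Section VI concludes.

## II. Basic Definitions and Preliminaries

### A. Preliminaries

We use three known results.

**I-MMSE bound** [16]: Let $Z\sim\mathcal{CN}(0,1)$ be independent of $(U,X)$, and let $E|X|^2=P'$. The derivative of $I(X;\sqrt\gamma X+Z\mid U)$ in $\gamma$ is $\log e$ times the minimum mean-square error of $X$ given the output and $U$. It is therefore at most $(\log e)P'/(1+\gamma P')$.

**Gilbert–Varshamov bound:** Let $0<\delta<1/4$. Over any alphabet with at least two letters, there are codes of every length with relative distance at least $2\delta$ and normalized rate at least $1-2\delta-h_2(2\delta)$.

**Multiple access coding theorem** [17]: Consider a memoryless channel with independent finite inputs $W_i$ and independent random codebooks. The average error probability tends to zero if $R_A<I(W_A;Y\mid W_{A^c})$ for every nonempty set $A$ of inputs that have more than one codeword.

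### B. Definitions

**Definition 1:** There are $K$ receivers. The gain process $(G_{1,t},\dots,G_{K,t})_{t\ge1}$ is stationary, ergodic, and independent of the messages and noises. The receivers know its realization. The transmitter knows only its law and has no feedback. We consider two channels, each with a measure $\nu$ on $(0,\infty)$.

- *Layered erasure BC* [8]. The input is $X_t\in\{0,1\}^\Lambda$, the gains lie in $\{0,\dots,\Lambda\}$, and receiver $j$ observes the first $G_{j,t}$ bits of $X_t$. Here $\nu$ is counting measure on $\{1,\dots,\Lambda\}$.
- *Fading Gaussian BC.* The outputs are $Y_{j,t}=\sqrt{G_{j,t}}X_t+Z_{j,t}$, with i.i.d. $\mathcal{CN}(0,1)$ noises and average input power at most $P$. Fading phases are omitted because the receivers can undo them. We assume $E\,\psi(PG_{j,1})<\infty$. Here $\nu(a,b]=\psi(bP)-\psi(aP)$.

Let $p_j$ be the tail function of $G_{j,t}$, and let $q_j=1-p_j$. In both channels, the single-user capacity of receiver $j$ is $\int p_j\,d\nu$.

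**Definition 2:** The messages $M=(M_1,\dots,M_L)$ are independent and uniform. Receiver $j$ must decode $M_{D_j}$, where the nonempty sets $D_j$ cover $\{1,\dots,L\}$. *Private messages* means $L=K$ and $D_j=\{j\}$. *Degraded message sets* means $L=K$ and $D_j=\{j,\dots,K\}$. Capacity regions are defined by vanishing average error probability.

**Definition 3:** Fix $p_1,\dots,p_K$. The *best-case region* $\mathcal C^*$ is the closure of the union of the capacity regions of all stationary ergodic gain processes with these marginals.

Suppose that $p_1\ge\dots\ge p_K$ and that the message sets are degraded. Then $\mathcal C^*_{\rm ord}$ is defined in the same way, using only processes with $G_{1,t}\ge\dots\ge G_{K,t}$ almost surely. For $K=3$, the ordered Gaussian channel is the model of [10] with no CSIT.

Each of these regions is the smallest closed outer bound that is valid for its whole class of processes.

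**Definition 4:** An *allocation* consists of $\nu$-integrable functions $r_1,\dots,r_L\ge0$ such that $r_0:=1-\sum_{i=1}^Lr_i\ge0$. Its rates are $R_i=\int r_i\,d\nu$.

Let $\mathcal R$ be the closure of the set of rates of allocations satisfying
$$\int_x q_j\,r_{D_j}\,d\nu\le\int_x p_j\,r_0\,d\nu\qquad\text{for all } j \text{ and all } x\ge0. \tag{1}$$
In the ordered setting, let $\mathcal R_{\rm ord}$ be the closure of the set of rates of allocations satisfying
$$q_j(\gamma)\,r_{D_j}(\gamma)\le p_j(\gamma)\,r_0(\gamma)\qquad\text{for all } j \text{ and all } \gamma>0. \tag{2}$$

Adding $\int_xp_jr_{D_j}d\nu$ to both sides of (1) gives the equivalent form
$$\int_x r_{D_j}\,d\nu\le\int_x p_j\,(1-r_{D_j^c})\,d\nu , \tag{3}$$
where the complement is taken in $\{1,\dots,L\}$. Both regions are compact, convex and closed under decreasing a rate.

**Definition 5:** In a *$(\pi,Q,\eta)$-process* $(B_t)$, the first $Q$ values are i.i.d. with law $\pi$. Each later $B_t$ copies $B_{t-Q}$ with probability $1-\eta$, and is otherwise drawn afresh from $\pi$. The process is stationary. It is mixing for $\eta>0$, because any $Q$ consecutive values are all redrawn with probability $\eta^Q$.

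In all our constructions, the gain vector at time $t$ is a fixed function of the time-$t$ values of finitely many independent processes of this kind, with a common $\eta$. Setting $\eta=0$ gives a periodic gain process, which we call *frozen*. It is used only as a proof device.

**Definition 6:** On the layered erasure BC, $R$ is *periodically achievable* if the following holds for every $\delta>0$. There is a frozen process with the prescribed marginals and some period $Q$, and a set of *regular* realizations of probability above $1-\delta$. For all large $N$, some code of length $NQ$ and rates at least $R_i-\delta$ makes no error on any regular realization.

### C. Three lemmas

**Lemma 1:** Suppose that a code of rates $R$ has error probability below $\delta<1/4$ for a frozen process. In the Gaussian case, suppose also that every codeword meets the power constraint. Then $(1-2\delta-h_2(2\delta))^+R$ is achievable for all sufficiently small $\eta>0$. In particular, periodically achievable tuples lie in $\mathcal C^*$, and in $\mathcal C^*_{\rm ord}$ if the construction is ordered.

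*Proof:* The law of the gains over one codeword is continuous in $\eta$ in total variation. So the error probability stays below $\delta$ for small $\eta>0$.

Use the code in successive frames. Protect each message by a Gilbert–Varshamov outer code over its inner message set, and add an independent uniform cyclic offset, known to all terminals, to each outer symbol. The inner messages are then i.i.d. and uniform. Since the gains are mixing, the frame error indicators are stationary and ergodic.

With probability tending to one, fewer than a fraction $\delta$ of the frames are wrong, and the outer codes correct them. Finally, fix the best offsets. ∎

**Lemma 2:** If an allocation with rates $R$ satisfies (1) with $\epsilon$ added to the right side, then $((R_i-\epsilon)^+)_i\in\mathcal R$.

*Proof:* From each measure $r_i\,d\nu$, delete its rightmost mass $\min(\epsilon,R_i)$. Each tail $\int_xr_i\,d\nu$ becomes $(\int_xr_i\,d\nu-\epsilon)^+$. The left side of (3) therefore vanishes or drops by at least $\epsilon$. The right side does not decrease. ∎

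For the converses, fix a code of length $n$ and realize the outputs for all gains on one probability space. In the layered channel, let $Y_t^\gamma$ be the first $\min(\lfloor\gamma\rfloor,\Lambda)$ bits of $X_t$. In the Gaussian channel, let $Y_t^\gamma$ be the path $(sX_t+\beta_t(s))_{0\le s\le\gamma}$, where the $\beta_t$ are independent standard complex Brownian motions. The endpoint is a sufficient statistic, so this path is equivalent to $\sqrt\gamma X_t+Z_t$.

For $g\in[0,\infty)^n$ and a function $U$ of $M$, put
$$Y^g=(Y_t^{g_t})_{t\le n},\qquad F_U(g)=\tfrac1n I(M;Y^g\mid U),\qquad \rho_U(a,b]=F_U(b)-F_U(a).$$
We write $F$ and $\rho$ when $U$ is constant.

**Lemma 3:** Let $V'\le V$ be random vectors in $[0,\infty)^n$. Suppose that every coordinate of $V$ has tail function $p$, and every coordinate of $V'$ has tail function $p'$. Then:

(a) $F_U$ is nondecreasing, and $F_U(g\vee g')+F_U(g\wedge g')\le F_U(g)+F_U(g')$.

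(b) $E[F_U(V)-F_U(V')]\le\int(p-p')\,d\nu$. In particular, $\rho_U$ is a measure and $\rho_U\le\nu$.

(c) $E\,F_U(V)\ge\int p\,d\rho_U$.

Part (c) is a multilevel form of Shearer's inequality [18]. Its proof is the standard greedy argument for submodular functions [19].

*Proof:* (a) Monotonicity is clear. Let $A=\{t:g_t>g'_t\}$. Given $(M,Y^{g\wedge g'})$, the observations $Y^g_A$ and $Y^{g'}_{A^c}$ are independent. Hence
$$I(M;Y^g_A\mid Y^{g'},U)\le I(M;Y^g_A\mid Y^{g\wedge g'},U),$$
which is the stated inequality.

(b) Let $\phi_t(\gamma)=I(X_t;Y_t^\gamma\mid U)$. Raise the coordinates from $V'$ to $V$ one at a time. By (a), raising coordinate $t$ increases $nF_U$ by at most $\phi_t(V_t)-\phi_t(V'_t)$. The expected total is $\int(p-p')\sum_td\phi_t$.

It remains to note that $\sum_td\phi_t\le n\,d\nu$. In the layered channel, each level adds at most one bit. In the Gaussian channel, use the I-MMSE bound and the concavity of $P'\mapsto P'/(1+\gamma P')$.

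(c) First let $V$ take its coordinates in a finite set $0=\gamma_0<\gamma_1<\dots<\gamma_m$. Starting from $0$, raise the coordinates one at a time to $\gamma_1$, then one at a time to $\gamma_2$, and so on. Let $\Delta_{\ell,t}$ be the increment of $F_U$ when coordinate $t$ reaches $\gamma_\ell$. Then $\sum_t\Delta_{\ell,t}=\rho_U(\gamma_{\ell-1},\gamma_\ell]$.

Taking the minimum of this path with $V$ gives a path from $0$ to $V$. By (a), each step with $\gamma_\ell\le V_t$ contributes at least $\Delta_{\ell,t}$ on the new path. Therefore
$$E\,F_U(V)\ge\sum_{\ell,t}p(\gamma_\ell)\Delta_{\ell,t}=\int p\,d\rho_U .$$
For general $V$, round $V\wedge k$ down to multiples of $2^{-k}$. The resulting tail functions increase to $p$, $\nu$-almost everywhere, and monotone convergence applies. ∎

## III. Broadcast Channel with Arbitrary Message Sets

We first give a code for the layered erasure BC. We then prove an outer bound that holds for both channels.

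### A. Achievable rate region

**Theorem 1.** For the layered erasure BC with any marginals and any message demands, $\mathcal R\subseteq\mathcal C^*$. It suffices to use mixing gain processes that are independent across receivers.

**Remark 1:** At each level, $r_i$ is the share of uncoded bits of message $i$, and $r_0$ is the share of parity bits. Receiver $j$ misses $q_jr_{D_j}$ wanted bits and hears $p_jr_0$ parity bits. The code lets every receiver that hears a parity bit use it for its own losses, at the same or a more significant level. This gives (1).

*Proof:* Fix an allocation satisfying (1), and let $0<\delta<1/3$. By Lemma 1, it is enough to prove periodic achievability.

**Fading process:** For large $T$, choose distinct primes $T_1,\dots,T_L\in[T,2T]$. Put $Q=\prod_iT_i$ and $Q_j=\prod_{i\in D_j}T_i$. Let the gains be independent $(\pi_j,Q_j,0)$-processes, where $\pi_j$ is the prescribed law of gain $j$.

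By the Chinese remainder theorem, identify time modulo $Q$ with a point $z$ of the grid $\prod_i\mathbb Z_{T_i}$. An *$i$-line* is obtained by varying only coordinate $i$. The gain of receiver $j$ is constant on $i$-lines for $i\notin D_j$, and is i.i.d. along each $i$-line for $i\in D_j$.

Call a realization regular if, for all $j$, all $i\in D_j$, all $i$-lines and all levels $\ell$:

- the fraction of points of the line with $G_j\ge\ell$ is at least $(1-\delta)p_j(\ell)$;
- the fraction with $G_j<\ell$ is at most $(1+\delta)q_j(\ell)$.

The number of conditions is polynomial in $T$. By Hoeffding's inequality, each fails with exponentially small probability. Fix $T$ so that the regular realizations have probability above $1-\delta$.

**Encoding:** In $NQ$ slots each grid point occurs $N$ times. Thus every pair $(z,\ell)$ carries an $N$-bit packet. For each $i$, place in this packet a *data piece* $(z,\ell,i)$ of $\lfloor(1-3\delta)Nr_i(\ell)\rfloor$ fresh bits of $M_i$. Also place $\lfloor Nr_0(\ell)\rfloor$ parity bits in it.

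Say that packet $(z,k)$ *covers* the piece $(z',\ell,i)$ if $\ell\le k$ and $z'$ is on the $i$-line through $z$. Each parity bit is an independent, uniformly random binary linear combination of the bits in the pieces covered by its packet.

**Decoding:** Fix a receiver $j$ and a regular realization. Suppose that the receiver hears packet $(z,k)$. It then hears every covered piece with $i\notin D_j$, because its gain is constant on that $i$-line. It can subtract these pieces. We show that the resulting equations determine all missed pieces with $i\in D_j$.

For $i\in D_j$, put $d_{i\ell}=q_j(\ell)r_i(\ell)$, and put $c_k=p_j(k)r_0(k)$. Serve the demands $d_{i\ell}$ in the order $\ell=\Lambda,\dots,1$, using the supplies $c_k$ with $k\ge\ell$. By (1), the supplies never run out. So there are numbers $\alpha_{i\ell k}\ge0$, vanishing for $k<\ell$, with
$$\sum_{i,\ell}\alpha_{i\ell k}\le1,\qquad \sum_k\alpha_{i\ell k}c_k=d_{i\ell}. \tag{4}$$

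Let $\mathcal E$ be a nonempty set of missed wanted pieces of positive length. Let $\mathcal T$ be the set of triples $(i,\ell,\lambda)$ such that $\lambda$ is an $i$-line and $\mathcal E$ contains a piece $(z,\ell,i)$ with $z\in\lambda$. Put $S=\sum_{(i,\ell,\lambda)\in\mathcal T}T_id_{i\ell}$. By regularity, $S>0$ and $\mathcal E$ contains at most $(1+\delta)(1-3\delta)NS$ bits.

For every $(i,\ell,\lambda)\in\mathcal T$, assign weight $\alpha_{i\ell k}$ to each heard parity bit in a packet $(z,k)$ with $z\in\lambda$. By (4), no bit gets total weight above one. A bit gets positive weight only if its packet covers a piece of $\mathcal E$. The number of heard parity bits in such packets is therefore at least
$$\sum_{(i,\ell,\lambda)\in\mathcal T}\sum_k\alpha_{i\ell k}(1-\delta)T_i\,p_j(k)\lfloor Nr_0(k)\rfloor=(1-\delta)NS-O(1).$$
This exceeds the number of bits in $\mathcal E$ by at least $\delta NS-O(1)$.

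Consider a difference vector that is nonzero exactly on the pieces of $\mathcal E$. On all these parity positions it produces independent uniform bits. The probability that some such vector satisfies all the homogeneous equations is thus at most $2^{-\delta NS+O(1)}$.

The number of choices of receiver, realization and $\mathcal E$ is bounded independently of $N$. So for large $N$, one choice of coefficients works for all of them. The rates tend to $(1-3\delta)R_i$, and $\delta$ is arbitrary. ∎

### B. Capacity outer bound

**Theorem 2.** For both channels of Definition 1, with any marginals and any message demands, $\mathcal C^*\subseteq\mathcal R$.

**Corollary 2.1:** For the layered erasure BC, $\mathcal C^*=\mathcal R$.

**Corollary 2.2:** For the layered erasure BC with private messages and a common tail function $p$, the best-case sum capacity is
$$\sum_{\ell=1}^{\Lambda}\frac{Kp(\ell)}{1+(K-1)p(\ell)}. \tag{5}$$

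To see this, let $r=1-r_0$. Summing (1) over $j$ gives $\int_x(1+(K-1)p)r\,d\nu\le\int_xKp\,d\nu$. The weight $1/(1+(K-1)p)$ is nondecreasing, so a nonnegative combination of these inequalities bounds the sum rate by (5). The allocation $r_i=p/(1+(K-1)p)$ attains it.

With i.i.d. fading the receivers are statistically identical, and the sum capacity is only $\sum_\ell p(\ell)$. For one level and $p=1/M$, (5) is the expression of [14] divided by $M$.

*Proof of Theorem 2:* Consider a code of length $n$ and rates $R$. Write $G_j=(G_{j,1},\dots,G_{j,n})$ and $U_j=M_{D_j}$, and define
$$e_j(g)=\tfrac1nH(U_j\mid Y^g)=R_{D_j}-F(g)+F_{U_j}(g). \tag{6}$$
This function is nonnegative and nonincreasing. Fano's inequality gives $E\,e_j(G_j)\le\epsilon$, where $\epsilon\to0$ along a reliable sequence of codes.

We first extract an allocation from the code. The measures
$$\sigma_i(a,b]=\tfrac1nI(M_i;Y^b\mid Y^a,M_1,\dots,M_{i-1})$$
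are nonnegative and add up to $\rho\le\nu$. Hence $d\sigma_i=r_i\,d\nu$ for an allocation $r$, and $r_0\,d\nu=d(\nu-\rho)$. Some receiver decodes $M_i$, and all its gains are finite, so
$$\int r_i\,d\nu=\sup_b\tfrac1nI(M_i;Y^b\mid M_1,\dots,M_{i-1})\ge R_i-\epsilon. \tag{7}$$
Since conditioning reduces entropy, every scalar $y\ge0$ satisfies
$$e_j(y)\ge\sum_{i\in D_j}\tfrac1nH(M_i\mid Y^y,M_1,\dots,M_{i-1})\ge\int_yr_{D_j}\,d\nu . \tag{8}$$

Fix $x\ge0$. Apply Lemma 3(b) to $F$ with the vectors $G_j\vee x$ and $x$. Apply Lemma 3(c) to $F_{U_j}$ with the vector $G_j\vee x$. With (6), these give
$$\epsilon\ge E\,e_j(G_j\vee x)\ge e_j(x)-\int_xp_j\,d\nu+\int_xp_j\,d\rho_{U_j}. \tag{9}$$
Let $\Gamma$ be a scalar random variable with tail function $p_j$. By (6) and the definition of $\rho_U$,
$$E\,e_j(\Gamma\vee x)=e_j(x)-\int_xp_j\,d\rho+\int_xp_j\,d\rho_{U_j}. \tag{10}$$
Take $y=\Gamma\vee x$ in (8), average, and compare (9) with (10). The result is
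$$\int_xq_jr_{D_j}\,d\nu\le E\,e_j(\Gamma\vee x)\le\epsilon+\int_xp_jr_0\,d\nu .$$
By (7) and Lemma 2, $((R_i-2\epsilon)^+)_i\in\mathcal R$. Let $\epsilon\to0$. ∎

## IV. Less Noisy Broadcast Channel with Ordered Gains

In this section $p_1\ge\dots\ge p_K$, the message sets are degraded, and the gains are ordered at every instant. We set $G_{K+1,t}=0$, $p_{K+1}=0$, $q_{K+1}=1$ and $D_{K+1}=\emptyset$. The independent processes of Section III generally violate the ordering, so a different construction is needed.

### A. Achievable rate region

**Theorem 3.** For the layered erasure BC with ordered gains and degraded message sets, $\mathcal R_{\rm ord}\subseteq\mathcal C^*_{\rm ord}$.

*Proof:* Fix an allocation satisfying (2), and let $0<\delta<1/2$. We again prove periodic achievability.

**Fading process:** List the distinct numbers among $0$, $1$ and all the $q_j(\ell)$ as
$$0=u_0<u_1<\dots<u_{A+1}=1.$$
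Choose large distinct primes $T_0,\dots,T_A$. Let $B_0,\dots,B_A$ be independent binary processes as in Definition 5, with periods $T_a$ and
$$\Pr\{B_{a,t}=0\}=u_a/u_{a+1}.$$
In particular $B_{0,t}=1$. Let $J_t=\max\{a:B_{a,t}=1\}$. The product of the zero probabilities telescopes, so $\Pr\{J_t<a\}=u_a$.

Let $\Omega$ be a further independent process as in Definition 5, with period one and uniform law on $(0,1)$. Then
$$\Theta_t=u_{J_t}+(u_{J_t+1}-u_{J_t})\Omega_t$$
is uniform on $(0,1)$. Put
$$G_{j,t}=\Phi_j(\Theta_t), \tag{11}$$
where $\Phi_j$ is the quantile function of the $j$th prescribed law. For every $\eta$, these gains are ordered and have the required marginals.

Now set $\eta=0$, and identify time modulo $Q=\prod_aT_a$ with the grid $\prod_a\mathbb Z_{T_a}$. The process $B_a$ depends only on coordinate $a$.

The levels are coded separately, so fix a level and omit its index. Define $a(j)$ by $u_{a(j)}=q_j$. Receiver $j$ hears this level exactly when $B_a=1$ for some $a\ge a(j)$.

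**Rate splitting:** For $1\le j\le K+1$, put $s_j=\min(1,r_0/q_j)$, with $s_j=1$ if $q_j=0$. This sequence is nonincreasing and ends at $s_{K+1}=r_0$.

Condition (2) reads $q_j(r_0+r_{D_j})\le r_0$. Hence $s_j\ge r_0+r_{D_j}$, and in particular $s_1=1$. The rates $r'_j=s_j-s_{j+1}$ therefore satisfy $r'_{D_j}\ge r_{D_j}$ for all $j$.

A bit delivered to receivers $1,\dots,j$ can serve any message of index at most $j$. So it suffices to deliver, for each $j$, a stream of rate $r'_j$ to these receivers.

If $r'_j>0$, then $q_j<q_{j+1}$ and $s_{j+1}=r_0/q_{j+1}\ge s_jq_j/q_{j+1}$. Thus
$$r'_j\le b_js_j,\qquad\text{where } b_j=1-q_j/q_{j+1}. \tag{12}$$
Streams with $r'_j=0$ are represented below by zero words.

A *$j$-cell* is obtained by varying the grid coordinates $a(j)\le a<a(j+1)$ and fixing the others. A receiver of index greater than $j$ hears either all or none of a $j$-cell.

Call a point of a $j$-cell *marked* if $B_a=1$ for one of the varying coordinates. Receiver $j$ hears every marked point. The marked fraction is the same in all $j$-cells. As the primes grow, it tends in probability to
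$$1-\prod_{a(j)\le a<a(j+1)}u_a/u_{a+1}=b_j.$$
Call a realization regular if this fraction is at least $(1-\delta)b_j$ for every level and every nonzero stream. Fix the primes so that this has probability above $1-\delta$.

**Encoding:** Each grid point carries an $N$-bit packet. Put $n_j=\lfloor Ns_j\rfloor$. In each $j$-cell, with $c$ points, take $\lfloor(1-2\delta)c(n_j-n_{j+1})\rfloor$ fresh bits of stream $j$. Multiply them by a uniformly random binary matrix to obtain an $n_j$-bit *word $j$* at every point of the cell.

The packet is the modulo-two sum of the $K$ words, with word $j$ occupying positions $1,\dots,n_j$.

For large $N$, the matrices can be chosen so that the data of each $j$-cell is determined by either of the following:

(i) positions $n_{j+1}+1,\dots,n_j$ of word $j$ at all points of the cell;

(ii) the whole of word $j$ at any set of at least $(1-\delta)b_jc$ points of the cell.

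Indeed, in each case the number of equations exceeds the number of unknowns by a positive multiple of $N$. For (ii), this uses (12). Such a random system has full column rank with probability tending to one, and the number of systems does not depend on $N$.

**Decoding:** Receiver $j$ can find words $1,\dots,j-1$ at every point that it hears. To see this, suppose that it has removed words $1,\dots,i-1$, where $i<j$. Positions $n_{i+1}+1,\dots,n_i$ then contain word $i$ alone. The receiver hears the entire $i$-cell of each point that it hears, so (i) gives word $i$.

Next use downward induction on $j$. Receiver $j$ hears everything that receiver $j+1$ hears, so it knows all streams of index greater than $j$. It can therefore isolate word $j$ at every marked point, and (ii) gives stream $j$.

The stream rates tend to $(1-2\delta)r'_j$. Summing over the levels and applying Lemma 1 completes the proof. ∎

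### B. Capacity theorem for ordered gains

**Theorem 4.** For both channels of Definition 1, with ordered gains and degraded message sets, $\mathcal C^*_{\rm ord}\subseteq\mathcal R_{\rm ord}$. For the layered erasure BC, $\mathcal C^*_{\rm ord}=\mathcal R_{\rm ord}$.

**Corollary 4.1:** For $0<\mu_1<\dots<\mu_K$,
$$\max_{R\in\mathcal R_{\rm ord}}\sum_j\mu_jR_j=\int\sum_{j=1}^K(p_j-p_{j+1})\,w_j\,d\nu,
\qquad
w_j=\Big(\mu_K-\sum_{i=j+1}^K\frac{\mu_i-\mu_{i-1}}{q_i}\Big)^+, \tag{13}$$
where $1/0=\infty$. This formula is established within the proof below.

**Remark 2:** The ordering constraint can strictly reduce the best-case region. Take two receivers and two levels, with $p_1=(1,\frac12)$ and $p_2=(\frac34,\frac12)$. The allocation $r_2(1)=1$, $r_1(2)=r_0(2)=\frac12$ satisfies (1), so $(\frac12,1)\in\mathcal C^*$. Condition (2), however, implies $\frac34R_1+R_2\le\frac54$, which this point violates.

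*Proof:* We keep the notation of the proof of Theorem 2. For $1\le j\le K+1$, define
$$\tau_j(a,b]=E\big[F_{U_j}(G_j\vee b)-F_{U_j}(G_j\vee a)\big].$$
Then $\tau_1=0$ and $\tau_{K+1}=\rho$. We prove two inequalities for these quantities.

First, parts (a) and (c) of Lemma 3 give
$$\tau_j(a,b]\le F_{U_j}(b)-E\,F_{U_j}\big((G_j\vee a)\wedge b\big)\le\int_{(a,b]}q_j\,d\rho_{U_j}.$$
Thus $\tau_j$ is a finite measure, and
$$d\tau_j\le q_j\,d\rho_{U_j}. \tag{14}$$

Second, let $F(\infty)=\sup_bF(b)$. By (6) and Fano's inequality,
$$F(\infty)-E\,F(G_j\vee x)-\epsilon\le\tau_j(x,\infty)\le F(\infty)-E\,F(G_j\vee x).$$
The gains are ordered, so Lemma 3(b) applies to $G_{j+1}\vee x\le G_j\vee x$. It gives
$$\tau_{j+1}(x,\infty)-\tau_j(x,\infty)\le\int_x(p_j-p_{j+1})\,d\nu+\epsilon. \tag{15}$$

Now fix $0<\mu_1<\dots<\mu_K$. Each $w_j$ in (13) is nondecreasing and left-continuous, with values in $[0,\mu_K]$. Moreover $w_K=\mu_K$, and
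$$w_j\ge w_{j-1},\qquad q_j(w_j-w_{j-1})\le\mu_j-\mu_{j-1}. \tag{16}$$
Every nonempty set $\{w_j>s\}$ is a half-line $(x,\infty)$. Apply (15) to these sets, integrate over $s\in[0,\mu_K]$, and sum over $j$:
$$\sum_{j=1}^K\int w_j\,d(\tau_{j+1}-\tau_j)\le\int\sum_{j=1}^K(p_j-p_{j+1})w_j\,d\nu+K\mu_K\epsilon. \tag{17}$$

We have $\rho(0,\infty)\ge\sum_iR_i-\epsilon$, because receiver 1 decodes all messages. We also have $\rho_{U_j}(0,\infty)\le\sum_{i<j}R_i$. By (14) and (16), the left side of (17) equals
$$\begin{aligned}
\mu_K\rho(0,\infty)-\sum_{j=2}^K\int(w_j-w_{j-1})\,d\tau_j
&\ge\mu_K\Big(\sum_iR_i-\epsilon\Big)-\sum_{j=2}^K(\mu_j-\mu_{j-1})\sum_{i<j}R_i\\
&=\sum_j\mu_jR_j-\mu_K\epsilon .
\end{aligned}$$
Hence every achievable weighted sum rate is at most the integral in (13).

We next prove (13). Given an allocation satisfying (2), put $v_j=\sum_{1\le i<j}r_i$ and $\kappa_j=q_jv_j$ for $1\le j\le K+1$. Condition (2) is equivalent to $\kappa_{K+1}-\kappa_j\le p_j$. With $w_0=0$, (16) gives, at each $\gamma$,
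$$\sum_j\mu_jr_j\le\sum_{j=1}^K(w_j-w_{j-1})(\kappa_{K+1}-\kappa_j)\le\sum_{j=1}^K(p_j-p_{j+1})w_j .$$

For equality, let $k$ be the least index with $w_k(\gamma)>0$. Then $q_j(\gamma)>0$ for $j>k$. Put $s_j=1$ for $j\le k$, put $s_j=q_k/q_j$ for $j>k$, and let $r_j=s_j-s_{j+1}$. Then $r_0=q_k$ and $q_js_j\le r_0$, which is (2). Also $\sum_{j\ge1}r_j\le p_1$, so the allocation is integrable. Finally,
$$\sum_j\mu_jr_j=\mu_K(1-q_k)-\sum_{i=k+1}^K(\mu_i-\mu_{i-1})\frac{q_i-q_k}{q_i}=\sum_{j=k}^K(q_{j+1}-q_j)w_j .$$
This proves (13).

We have shown that every achievable $R$ satisfies
$$\mu\cdot R\le\max_{R'\in\mathcal R_{\rm ord}}\mu\cdot R' \tag{18}$$
for positive, strictly increasing $\mu$. By continuity, (18) holds for all nondecreasing $\mu\ge0$.

For arbitrary $\mu\ge0$, put $\hat\mu_j=\max_{i\le j}\mu_i$. Moving rate from a message to one of smaller index preserves (2). The right side of (18) is therefore the same for $\mu$ and $\hat\mu$. Since $\mu\cdot R\le\hat\mu\cdot R$, (18) holds for $\mu$.

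The region $\mathcal R_{\rm ord}$ is compact, convex and closed under decreasing rates, so it contains $R$. Equality for the layered channel follows from Theorem 3. ∎

## V. Fading Gaussian Broadcast Channel with No CSIT

### A. Inner and outer bounds

**Theorem 5.** For the fading Gaussian BC with any message demands and any marginals satisfying $E\,\psi(PG_{j,1})<\infty$,
$$\big\{((R_i-5)^+)_i:R\in\mathcal R\big\}\subseteq\mathcal C^*\subseteq\mathcal R .$$
For ordered gains and degraded message sets, the same holds with $\mathcal R_{\rm ord}$ and $\mathcal C^*_{\rm ord}$.

*Proof:* The outer bounds are Theorems 2 and 4. For the inner bounds, fix an allocation with rates $R$ satisfying (1) or (2), respectively.

**Quantization:** Put $\gamma_\ell=(4^\ell-1)/P$, so that $\nu(\gamma_{\ell-1},\gamma_\ell]=2$. For a gain $G$, let $\hat G$ be the number of $\ell\in\{1,\dots,\Lambda\}$ with $G>\gamma_{\ell-1}$. The quantized gains define a layered erasure BC whose tail functions satisfy $\hat p_j(\ell)\ge p_j(\gamma)$ on $(\gamma_{\ell-1},\gamma_\ell]$.

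Let $\hat r_i(\ell)$ be the $\nu$-average of $r_i$ on this interval. If $r$ satisfies (2), so does $\hat r$. If $r$ satisfies (1), then $\hat r$ satisfies it up to an error of at most $\max_j\int_{\gamma_\Lambda}p_j\,d\nu$. This error vanishes as $\Lambda\to\infty$. By Lemma 2, the layered region contains tuples arbitrarily close to $R/2$ when $\Lambda$ is large.

The layered gain processes in Theorems 1 and 3 are quantizations of processes with the original marginals. In Theorem 1, use the original laws as the $\pi_j$. In Theorem 3, use the original quantile functions in (11), which preserves the ordering. Fix such a frozen process and its layered code, whose length $n$ is a multiple of the period.

**Signaling:** Use two copies of the layered code, with independent messages. Read their input bits at time $t$ as the binary digits of $\xi_t,\xi'_t\in[0,1)$, and send
$$X_t=\sqrt{2P}\,\big[(\xi_t-\tfrac12)+\mathrm i\,(\xi'_t-\tfrac12)\big].$$
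Then $|X_t|^2\le P$. Let $W_i$ be the pair of $i$th inner messages. Its rate $R'_i$ can be made at least $R_i-\delta$.

Fix a regular realization, and consider a slot in which receiver $j$ has gain $G$ with $\hat G=k$. The layered receiver would observe $\lfloor2^k\xi_t\rfloor$ and $\lfloor2^k\xi'_t\rfloor$. If $k\le1$, each of these has entropy at most one bit.

If $k\ge2$, then $GP>4^{k-1}-1$. The real part of the output gives $2^k\xi_t+Z'$, where $Z'$ is independent Gaussian noise of variance $4^k/(4GP)\le4/3$. Let $\omega$ be an independent uniform variable on $[0,1)$, and let $f$ be the fractional part of $2^k\xi_t$. Since $E(\omega-f)^2\le1/3$,
$$\begin{aligned}
H(\lfloor2^k\xi_t\rfloor\mid Y_{j,t})
&=h(\lfloor2^k\xi_t\rfloor+\omega\mid Y_{j,t})\\
&\le h(\omega-f-Z')\le\tfrac12\log\tfrac{10\pi e}{3}<2.42 ,
\end{aligned}$$
where $h$ is differential entropy. The same bound holds for $\xi'_t$.

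The layered outputs determine $W_{D_j}$, so $H(W_{D_j}\mid Y_j^n)\le4.84\,n$. For every nonempty $A\subseteq D_j$, it follows that
$$I(W_A;Y_j^n\mid W_{D_j\setminus A})\ge n(R'_A-4.84). \tag{19}$$

**Outer code:** Generate independent random outer codebooks with i.i.d. uniform symbols $W_i$, at rates $(R'_i-5)^+$ per channel use. Given the frozen gains, and averaged over the codebooks of unwanted messages, receiver $j$ sees a memoryless multiple access channel with inputs $W_{D_j}$.

By (19), the average error probability tends to zero for every receiver and every regular realization. By dominated convergence, some choice of codebooks has overall error probability below $2\delta$. Apply Lemma 1 and let $\delta\to0$. ∎

### B. Exact region under certain conditions

**Theorem 6.** Consider the fading Gaussian BC with $G_{j,t}\in\{0,g\}$ for a common $g>0$. Write $p_j=\Pr\{G_{j,t}=g\}>0$ and $C=\psi(gP)$. For any message demands,
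$$\mathcal C^*=\big\{R\ge0:\ R_{D_j}+p_jR_{D_j^c}\le p_jC\ \text{ for all } j\big\}. \tag{20}$$
If $p_1\ge\dots\ge p_K$ and the message sets are degraded, then $\mathcal C^*_{\rm ord}$ also equals (20).

**Corollary 6.1:** Take the three-receiver model of [10], with no CSIT and ordered on-off gains as above. Among bounds that depend only on the fading law at one instant and hold for all stationary ergodic fading, the inner bound of [10] is the largest possible. The smallest possible outer bound is
$$\begin{aligned}
R_1+R_2+R_3&\le p_1C,\\
p_2R_1+R_2+R_3&\le p_2C,\\
p_3R_1+p_3R_2+R_3&\le p_3C .
\end{aligned} \tag{21}$$

Here the marginals and the ordering determine the joint law of the gains at one instant, so (21) follows from Theorem 6. The outer bound [10, Theorem 6] lets the power split depend on the state and evaluates to $R_{D_j}\le p_jC$. Thus (21) adds the terms $p_2R_1$ and $p_3(R_1+R_2)$. It is strictly smaller whenever $p_1>p_3$, since it excludes $((p_1-p_3)C,0,p_3C)$.

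The inner bound [10, Theorem 5] evaluates to
$$\sum_jR_j/p_j\le C. \tag{22}$$
This is the capacity region for i.i.d. ordered on-off fading, for any $K$. Indeed, the converse for memoryless degraded BCs [3], [17] gives $R_j\le p_jI(V_j;Y\mid V_{j+1})$. Here $Y=\sqrt gX+Z$, the auxiliaries form a Markov chain ending in $V_1=X$, and $V_{K+1}$ is constant. These mutual informations add up to $I(X;Y)\le C$. So the inner bound cannot be enlarged.

**Corollary 6.2:** With ordered on-off gains and degraded message sets, memory alone can multiply all $K$ rates by a factor arbitrarily close to $K$, at every fixed $P>0$.

To see this, let $p_j=\varepsilon^j$ and $R_j=(1-\varepsilon)^2p_jC$. Then
$$R_{D_j}+p_jR_{D_j^c}\le(1-\varepsilon)(1+\varepsilon)p_jC\le p_jC,$$
so $R\in\mathcal C^*_{\rm ord}$. Every $R_j$ is the fraction $(1-\varepsilon)^2$ of the single-user capacity $p_jC$. Under i.i.d. fading, the largest common fraction is $1/K$, by (22). The factor $K$ cannot be exceeded, because $R_j\le p_jC$ always.

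*Proof of Theorem 6:* For the converse, use Theorem 2 in the form (3). Taking $x=g$ shows that every $r_i$ vanishes almost everywhere beyond $g$. Taking $x=0$ then gives (20).

For achievability, let $R$ satisfy (20). Then $r_i=R_i/C$ is an allocation for the one-level erasure BC. It satisfies (1), which for one level is the same as (2). Take the frozen process and the code from Theorem 1, or from Theorem 3 in the ordered case, and replace gain 1 by gain $g$.

That code sends one $N$-bit packet at each of the $Q$ grid points. Send each packet with a Gaussian channel code of length $\lceil N/((1-\delta)C)\rceil$, using time slots in the corresponding residue class modulo $Q$. Choose this code so that each codeword meets the power constraint and the maximal error probability at gain $g$ vanishes as $N\to\infty$.

Every frozen gain is constant on a residue class, and $Q$ is fixed as $N\to\infty$. With probability tending to one, each receiver therefore recovers all packets that it would hear in the erasure channel. The overall error probability is eventually below $2\delta$, and the rates approach $R$ as $\delta\to0$. Lemma 1 completes the proof. ∎

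## VI. Conclusion

We studied the best outer bound that the marginal fading laws can give for a single-antenna BC with stationary ergodic fading and no CSIT. For layered erasure channels it is given by (1) for arbitrary message demands, and by (2) for ordered gains with degraded message sets. For Gaussian channels the same formulas are accurate to five bits per message, and are exact for on-off fading with a common on-gain. In the ordered on-off case, the bounds of [10] can be brought no closer than (21) and (22), which can differ by a factor approaching three.

The fading processes that approach these regions are specially constructed, and the transmitter must know their laws. We have not determined the exact Gaussian region for general marginals, the region for a general prescribed joint law of the gains, or the effect of partial CSIT.
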